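# Deciding the Boundedness of Justified Exceptions in $\mathit{DL\text{-}Lite}_{\mathcal R}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathit{DL\text{-}Lite}_{\mathcal R}$ knowledge bases with justified exceptions, a defeasible axiom can be overridden on elements that have no name. A model is called $n$-bounded if at most $n$ such elements are exceptional, and earlier work controls this number by syntactic safety conditions. We ask whether the semantic property can be decided: are all justified models of a given knowledge base $n$-bounded? For fixed $n$ and knowledge bases without defeasible $\mathrm{Inv}$ axioms, the problem is decidable exactly when $n\le2$. It is $\Pi^p_2$-complete for $n\le1$, coNExpTime-complete for $n=2$, and $\Pi^1_2$-complete for $n\ge3$. If only finite sets of exceptions are considered, it is decidable exactly when $n\le3$. If no defeasible axiom is binary, it is $\Pi^p_2$-complete for every $n$. One defeasible $\mathrm{Inv}$ axiom makes the unrestricted problem undecidable for every $n$. It also makes the existence of a justified model undecidable, which corrects an earlier tractability claim.

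## 1 Introduction

Many non-monotonic description logics let an axiom hold in general while failing on some elements. Under the semantics of *justified exceptions* (Bozzato et al. 2018), an instance of a defeasible axiom may be dropped only if assertions that contradict it follow from what is kept.

Bozzato et al. (2021) carried this semantics over to $\mathit{DL\text{-}Lite}_{\mathcal R}$, where existential axioms can place exceptions on unnamed elements. They call a model *$n$-bounded* if at most $n$ unnamed elements occur in its exceptions. Such elements can be given fresh names, which brings the model closer to the setting of their translation into answer set programming. To keep their number small, they introduce *$n$-derivation exception safety*, which counts the Skolem terms that reach a defeasible axiom. This syntactic test is coarse: their own example of employees and supervisors fails it for every $n$, although all its justified models are 1-bounded.

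In this paper we ask whether the approximation can be avoided. *Given a knowledge base, can one decide whether all its justified models are $n$-bounded?* One might expect the same answer for all $n$. Instead, there is a threshold, and its position depends on whether infinite sets of exceptions count.

Our contributions are as follows. Except in the last item, we assume that no $\mathrm{Inv}$ axiom is defeasible.

- In Section 4 we show that, for $n\le2$, a failure of $n$-boundedness always has a finite witness of at most exponential size.
- In Section 5 we translate disjunctions of simple tests on graphs into knowledge bases, so that minimal graphs become justified sets of exceptions.
- In Sections 6.1 and 6.2 we determine the complexity for every $n$. Decidability is lost at $n=3$: a bound of three can depend on an infinite tree having no minimal part that still branches forever.
- In Section 6.3 we show that for finite sets of exceptions the case $n=3$ is decidable, while every case $n\ge4$ is undecidable.
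- In Section 7 we show that one defeasible $\mathrm{Inv}$ axiom makes the unrestricted problem undecidable for every $n$.

The longer proofs are given in the Appendix.

## 2 Preliminaries

**The language.** We use $\mathit{DL\text{-}Lite}_{\mathcal R}$ (Calvanese et al. 2007) without reflexivity axioms. A *role* is a role name or its inverse. A *basic concept* is a concept name or $\exists R$ for a role $R$. For basic concepts $C,C'$ and roles $R,S$, there are three kinds of axioms:

- *unary axioms* $C\sqsubseteq C'$, $C\sqsubseteq\neg C'$ and $\mathrm{Irr}(R)$;
- *binary axioms* $R\sqsubseteq S$, $\mathrm{Dis}(R,S)$ and $\mathrm{Inv}(R,S)$;
- *assertions* $C(a)$, $R(a,b)$ and their negations.

We write $\bot$ and $\bot_r$ for a concept name and a role name that are made empty by $\bot\sqsubseteq\neg\bot$ and $\exists\bot_r\sqsubseteq\neg\exists\bot_r$.

A *defeasible knowledge base* (DKB) $\mathcal K$ is a finite set of strict axioms and defeasible axioms $\mathrm D(\alpha)$. It is *plain* if it contains no axiom $\mathrm D(\mathrm{Inv}(R,S))$. Only the symbols of $\mathcal K$ are considered.

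**Justified exceptions.** We recall the semantics of Bozzato et al. (2021). All interpretations have the same countably infinite domain of standard names. A *name assignment* interprets the individual names of $\mathcal K$. Its values are the *named* elements, and all other elements are *unnamed*. A *model* is an interpretation that satisfies the strict axioms.

An *instance* of $\mathrm D(\alpha)\in\mathcal K$ is a pair $\langle\alpha,\mathbf e\rangle$. Here $\mathbf e$ is an element if $\alpha$ is unary, a pair if $\alpha$ is binary, and the tuple denoted by the names in $\alpha$ if it is an assertion. Let $\mathrm{viol}(\mathcal I)$ be the set of instances that fail in $\mathcal I$.

An instance fails exactly when one of its minimal *clashing sets* holds (Bozzato et al. 2021, Table 1). For example, $\langle C\sqsubseteq C',e\rangle$ has the clashing set $\{C(e),\neg C'(e)\}$. Every instance has at most one minimal clashing set, except $\langle\mathrm{Inv}(R,S),(e,e')\rangle$, which has two:
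$$\{R(e,e'),\neg S(e',e)\}\quad\text{and}\quad\{\neg R(e,e'),S(e',e)\}.$$

Fix a name assignment and a set $\chi$ of instances. A *model for $\chi$* is a model $\mathcal I$ with this name assignment and $\mathrm{viol}(\mathcal I)\subseteq\chi$. If there is one, $\chi$ is *satisfiable*. Satisfiability is preserved under supersets and under permutations of the unnamed elements.

A satisfiable $\chi$ is *justified* if each of its members has a clashing set that holds in all models for $\chi$. The *justified models* of $\mathcal K$ are the pairs $\langle\mathcal I,\chi\rangle$ where $\chi$ is justified and $\mathcal I$ is a model for $\chi$.

The *support* of $\mathcal I$ consists of the named elements and the members of basic concepts. No other element occurs in $\mathrm{viol}(\mathcal I)$. We call $\mathcal I$ *finite* if its support is finite, and measure its size by its support.

Our results hold with or without the unique name assumption. Algorithms guess which names are equal. Reductions keep names distinct by assertions $\mathit{Id}_a(a)$ and $\neg\mathit{Id}_a(b)$ for $b\ne a$, which we leave implicit.

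## 3 Bounded Knowledge Bases

Let $\mathrm{uni}(\chi)$ be the set of unnamed elements that occur in $\chi$.

**Definition 1 (boundedness).** A DKB is *$n$-bounded* if $|\mathrm{uni}(\chi)|\le n$ for every name assignment and every justified $\chi$. It is *$n$-bounded in the finite* if this holds for every finite justified $\chi$. For fixed $n$, we denote the two decision problems by $\mathrm{Bnd}_n$ and $\mathrm{FinBnd}_n$.

**Example 1.** Consider the strict axioms $\mathit{Emp}(\mathit{alice})$, $\mathit{Emp}\sqsubseteq\exists\mathit{sup}$ and $\exists\mathit{sup}^-\sqsubseteq\mathit{Emp}$. Adding $\mathrm D(\exists\mathit{sup}^-\sqsubseteq\bot)$ gives Example 7 of Bozzato et al. (2021). One element can supervise everybody, so this DKB is 1-bounded.

Now add $\mathrm D(\mathit{sup}\sqsubseteq\bot_r)$ instead. Every link is an exception, and every simple path from $\mathit{alice}$ that is infinite, or ends by looping back, is justified. This DKB is not $n$-bounded for any $n$, even in the finite. ◇

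The following theorem collects the results of Section 6.

**Theorem 1.** *For plain DKBs and fixed $n$, the complexity of boundedness is as follows.*

| | $n\le1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| $\mathrm{Bnd}_n$ | $\Pi^p_2$-complete | coNExpTime-complete | $\Pi^1_2$-complete | $\Pi^1_2$-complete |
| $\mathrm{FinBnd}_n$ | $\Pi^p_2$-complete | coNExpTime-complete | decidable, coNExpTime-hard | undecidable, co-r.e. |

*For DKBs without defeasible binary axioms, both problems are $\Pi^p_2$-complete for every $n$.*

## 4 Semantic Properties

Throughout this section, $\mathcal K$ is plain. Bozzato et al. (2021, Proposition 5) show that justified sets are non-redundant. We also need the converse.

**Lemma 1 (minimality).** *A set $\chi$ is justified iff it is a minimal satisfiable set.*

*Proof.* If $\chi$ is justified, all its members fail in every model for $\chi$, so no proper subset is satisfiable. If $\chi$ is minimal, every model $\mathcal I$ for $\chi$ has $\mathrm{viol}(\mathcal I)=\chi$. It therefore satisfies the only minimal clashing set of each member. □

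The next lemma, proved in Appendix A.1, shrinks a model while protecting a given finite set.

**Lemma 2 (folding).** *Let $\mathcal I$ be a model and $F$ a finite set that contains the named elements. There is a model $\mathcal J$ with the same name assignment, of size polynomial in $|\mathcal K|+|F|$, such that every $\langle\alpha,\mathbf e\rangle\in\mathrm{viol}(\mathcal J)\setminus\mathrm{viol}(\mathcal I)$ satisfies the following:*

1. *$\alpha$ is binary and $\mathbf e$ is a pair of distinct elements outside $F$;*
2. *$\alpha$ fails in $\mathcal I$ on some pair of distinct elements outside $F$.*

**Corollary 1.** *(a) Every finite satisfiable $\chi$ has a model of size polynomial in $|\mathcal K|+|\chi|$, so satisfiability of finite sets is in NP. (b) If $\mathcal K$ has no defeasible binary axiom, every justified set has size polynomial in $|\mathcal K|$.*

*Proof.* For (a), let $F$ consist of $\mathrm{uni}(\chi)$ and the named elements. For (b), let $F$ consist of the named elements. In both cases Lemma 2, applied to a model $\mathcal I$ for $\chi$, gives $\mathrm{viol}(\mathcal J)\subseteq\mathrm{viol}(\mathcal I)\subseteq\chi$. In (b), minimality gives $\chi=\mathrm{viol}(\mathcal J)$. □

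For a set $W$ of unnamed elements, let $\chi|W$ consist of the members of $\chi$ whose unnamed elements all lie in $W$.

**Definition 2 (irreducibility).** A model $\mathcal I$ is *$n$-irreducible* if $\mathrm{viol}(\mathcal I)|W$ is unsatisfiable whenever $|W|\le n$.

**Lemma 3.** *(a) If $\mathcal K$ is not $n$-bounded, it has an $n$-irreducible model. (b) $\mathcal K$ is not $n$-bounded in the finite iff it has a finite $n$-irreducible model.*

*Proof.* Let $\chi$ be justified with $|\mathrm{uni}(\chi)|>n$. If $|W|\le n$, then $\chi|W$ is a proper subset of $\chi$. So every model for $\chi$ is $n$-irreducible by Lemma 1. If $\chi$ is finite, Corollary 1 provides a finite such model.

Conversely, let $\mathcal I$ be finite and $n$-irreducible. Then $\mathrm{viol}(\mathcal I)$ contains a minimal satisfiable set $\chi$. Since $\mathrm{viol}(\mathcal I)|\mathrm{uni}(\chi)$ is satisfiable, $|\mathrm{uni}(\chi)|>n$. □

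The converse of (a) can fail, because an infinite satisfiable set need not contain a minimal one. For small $n$ this causes no difficulty.

**Proposition 1 (small witnesses).** *Let $n\le2$. If $\mathcal K$ has an $n$-irreducible model, it has a finite one, of polynomial size if $n\le1$ and of exponential size if $n=2$. Hence $\mathrm{Bnd}_n$ and $\mathrm{FinBnd}_n$ coincide for plain DKBs.*

*Proof.* Let $\mathcal I$ be $n$-irreducible. If $n\le1$, apply Lemma 2 with the named elements as $F$. Then $\mathrm{viol}(\mathcal J)|W\subseteq\mathrm{viol}(\mathcal I)|W$ whenever $|W|\le1$.

For $n=2$ we use the small model construction of Grädel et al. (1997). It shows that a satisfiable sentence $\forall x\forall y\,\alpha\wedge\bigwedge_{i=1}^m\forall x\exists y\,\beta_i$, with $m\ge1$ and quantifier-free $\alpha,\beta_i$ over equality and $k$ unary and binary predicates, has a model with $O(m2^k)$ elements.

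For all roles $R$ and named elements $c$, expand $\mathcal I$ by unary predicates $N_c$, $P_{R,c}$ and $E_R$, meaning $x=c$, $R(x,c)$ and $\exists y\,R(x,y)$. Let $\alpha$ be the disjunction of the atomic types, with equality, of all pairs in this expansion. Let the $\beta_i$ be the formulas $N_c(y)$ and $E_R(x)\to R(x,y)$. Both $k$ and $m$ are polynomial, so the sentence has a model of exponential size. In it, each $N_c$ is a singleton, which we identify with $c$, and the new predicates keep their meaning. Pad the domain with elements outside the support to obtain $\mathcal J$.

Any two elements $u,v$ of the support of $\mathcal J$, possibly equal, have the atomic type of some $u',v'$ in $\mathcal I$. The map that sends $u,v$ to $u',v'$ and fixes the named elements preserves roles and basic concepts in both directions. Hence $\mathcal J$ is a model. Also, for $|W|\le2$, the set $\mathrm{viol}(\mathcal J)|W$ is a renaming of some $\mathrm{viol}(\mathcal I)|W'$ with $|W'|\le2$. The last claim follows from Lemma 3. □

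## 5 Translating Tests into DKBs

We now set up the tool behind most of our lower bounds. Fix a finite signature $\sigma$ of unary and binary symbols, a finite set $C$ of *constants*, and a countably infinite set $U$ of other elements. A *structure* is a set of $\sigma$-facts over $C\cup U$. Its *size* is the number of elements of $U$ that occur in it.

**Definition 3 (tests).** A *test* has finitely many *states*, at least one of them *initial*, and finitely many constraints. A *run* on a structure $X$ assigns a set $[p]\subseteq C\cup U$ to each state $p$, nonempty if $p$ is initial, so that every constraint holds:

- $p\to M$, for unary $M$: $M(x)\in X$ for all $x\in[p]$;
- $p\to E\,q$, for a binary symbol or its inverse $E$: each $x\in[p]$ has some $y\in[q]$ with $E(x,y)\in X$;
- $p\mathbin\# q$, for states $p\ne q$: $[p]\cap[q]=\emptyset$;
- $p\mathbin\# c$, for $c\in C$: $c\notin[p]$.

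A structure *passes* a test if the test has a run on it. A *system* is a finite nonempty set of tests, and a structure passes a system if it passes at least one of its tests.

Passing is preserved under supersets. The disjoint union $\tau\wedge\tau'$ of two tests is passed iff both are.

**Proposition 2 (translation).** *From a system $\mathcal S$ one can compute in polynomial time a plain DKB $\mathcal K_{\mathcal S}$ such that, for every finite or infinite $m\ge2$, the following are equivalent:*

1. *$\mathcal K_{\mathcal S}$ has a justified set $\chi$ with $|\mathrm{uni}(\chi)|=m$;*
2. *some minimal structure passing $\mathcal S$ has size $m$.*

*Proof.* Take a new unary symbol $Z$. For every binary symbol or inverse $E$, add a *guard* test with initial state $x$ and constraints $x\to E\,y$ and $y\to Z$. Make the state sets of all tests disjoint.

The individual names are the constants and a *dummy* $d_p$ for each state $p$. We identify $U$ with the unnamed elements. Let $B$ consist of $Z(d_p)$ for all $p$, of $M(d_p)$ for each constraint $p\to M$, and of $E(d_p,d_q)$ for each constraint $p\to E\,q$. We use states as concept names. The axioms are:

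1. $\mathrm D(M\sqsubseteq\bot)$ for each unary $M$, including $Z$, and $\mathrm D(E\sqsubseteq\bot_r)$ for each binary $E$.
2. The facts in $B$, the negation of every other fact on named elements that involves a dummy, and $\neg Z(c)$ for $c\in C$.
3. $p\sqsubseteq M$, $p\sqsubseteq\neg q$ and $\neg p(c)$ for the constraints $p\to M$, $p\mathbin\# q$ and $p\mathbin\# c$. For $p\to E\,q$ we take a fresh role $R$ with $p\sqsubseteq\exists R$, $R\sqsubseteq E$ and $\exists R^-\sqsubseteq q$.
4. $\exists\mathit{Sel}(d_*)$ for one fixed dummy $d_*$, and $\exists\mathit{Sel}^-\sqsubseteq Z$.
5. For each initial state $p$, a fresh role $J_p$ with $\exists\mathit{Sel}^-\sqsubseteq\exists J_p$ and $\exists J_p^-\sqsubseteq p$. We add $\neg J_p(d_{p'},d_q)$ for all states $p'$ of the test of $p$ and all states $q$.

By item 1, we can identify $\mathrm{viol}(\mathcal I)$ with the set of facts over $\sigma\cup\{Z\}$ that hold in $\mathcal I$. Call a fact *stray* if it is $Z(u)$ for an unnamed $u$, or if it links an unnamed element and a dummy. By item 2, $\mathrm{viol}(\mathcal I)$ consists of $B$, a structure, and possibly stray facts.

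*Claim A. If $X$ passes a test $\tau\in\mathcal S$, then $B\cup X$ is satisfiable.* Make exactly these facts true. Interpret $p$ as $[p]\cup\{d_p\}$ for the states of $\tau$, and as $\{d_p\}$ for all other states. Interpret the role of $p\to E\,q$ as the set of $E$-edges from $p$ to $q$. Let $\mathit{Sel}$ lead from $d_*$ to a dummy $s$ of $\tau$. Let $J_p$ lead from $s$ to an element of $[p]$ if $p$ belongs to $\tau$, and to $d_p$ otherwise. All strict axioms hold.

*Claim B. $B\cup\{f\}$ is satisfiable for each stray $f$.* If $f=E(u,d)$ with $u$ unnamed, use the same construction with the guard for $E$, $[x]=\{u\}$ and $[y]=\{d\}$. If $f=Z(u)$, interpret every state $p$ as $\{d_p\}$, take $s=u$, and let each $J_p$ lead from $s$ to $d_p$.

*Claim C. If $X$ is a structure and $B\cup X$ is satisfiable, then $X$ passes $\mathcal S$.* In a model for $B\cup X$, a $\mathit{Sel}$-successor of $d_*$ satisfies $Z$, so it is a dummy of some test $\tau$. By item 5, every initial state of $\tau$ holds at a non-dummy. No fact links a dummy and a non-dummy, so removing the dummies from the extensions of the states leaves a run of $\tau$ on $X$. As $X$ has no $Z$-facts, $\tau$ is not a guard.

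By Claim B, a minimal satisfiable set with at least two unnamed elements has no stray fact. By Claims A and C, $B\cup X$ is minimal satisfiable iff $X$ is a minimal structure passing $\mathcal S$. Lemma 1 concludes the proof. □

## 6 Complexity of Boundedness

### 6.1 At Most Two Unnamed Elements

**Theorem 2.** *For plain DKBs, $\mathrm{Bnd}_n$ and $\mathrm{FinBnd}_n$ are $\Pi^p_2$-complete for $n\le1$, coNExpTime-complete for $n=2$, and coNExpTime-hard for $n>2$. Without defeasible binary axioms, they are $\Pi^p_2$-complete for every $n$.*

*Proof.* To refute $n$-boundedness for $n\le2$, guess a model $\mathcal J$ of the size given by Proposition 1. Check that $\mathrm{viol}(\mathcal J)|W$ is unsatisfiable for all subsets $W$ of its unnamed support with $|W|\le n$. Each check is a coNP query of polynomial size, by Corollary 1. This puts the complement in $\Sigma^p_2$ for $n\le1$, and in NExpTime for $n=2$.

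Without defeasible binary axioms, all justified sets have polynomial size. Guess one with more than $n$ unnamed elements, and verify that it is minimal satisfiable with an NP oracle.

The lower bounds are proved in Appendices A.2 and A.3. □

### 6.2 Three or More Unnamed Elements

From here on, tests use no constants. Fix a $\Sigma^1_2$-complete set $L\subseteq\mathbb N$. The following lemma, proved in Appendix A.4, describes $L$ by one test that must be passed and finitely many that must be failed.

**Lemma 4.** *From $e\in\mathbb N$ one can compute a test $\mu$ and a finite set $\mathcal D$ of tests such that:*

1. *if $e\in L$, some minimal structure passing $\mu$ passes no test in $\mathcal D$;*
2. *if $e\notin L$, every structure passing $\mu$ passes a test in $\mathcal D$.*

The system $\{\mu\}\cup\mathcal D$ does not yet yield a reduction, since the tests in $\mathcal D$ have large minimal structures of their own. We remove these by attaching a requirement that has no large minimal solution. With new symbols $T$ and $\mathit{Root}$, define three tests:

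- $\mathsf{merge}$ has the initial state $y$ and the constraints $y\to T^-x$, $y\to T^-x'$ and $x\mathbin\# x'$.
- $\mathsf{tree}$ has the initial state $t_0$ and the constraints $t_0\mathbin\# t_1$ and $t_i\to T\,t_j$ for all $i,j\in\{0,1\}$.
- $\mathsf{rooted}$ has the constraints of $\mathsf{tree}$ and an initial state $\mathit{top}$, with $\mathit{top}\to\mathit{Root}$, $\mathit{top}\to T\,t_0$ and $\mathit{top}\to T\,t_1$.

Every structure that passes $\mathsf{rooted}$ passes $\mathsf{tree}$. Let
$$\mathcal S_e=\{\mathsf{merge},\ \mathsf{rooted}\wedge\mu\}\cup\{\mathsf{tree}\wedge\delta\mid\delta\in\mathcal D\}.$$

**Lemma 5.** *A minimal structure $X$ that passes $\mathcal S_e$ and has size greater than 3 passes no test $\mathsf{tree}\wedge\delta$.*

*Proof.* A run of $\mathsf{merge}$ needs only three elements, so $X$ does not pass it. Thus every element has at most one $T$-predecessor.

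Suppose that $X$ passes $\mathsf{tree}\wedge\delta$. Take $x\in[t_0]$ and its distinct $T$-successors $y_0\in[t_0]$ and $y_1\in[t_1]$. Since predecessors are unique, at most one simple $T$-cycle passes through $x$. Hence $x$ is not $T$-reachable from $y_i$ for some $i$. Restricting $[t_0]$ and $[t_1]$ to the elements reachable from $y_i$ gives a run of $\mathsf{tree}$ that does not use $T(x,y_i)$. As $\delta$ does not mention $T$, this fact can be deleted, contradicting minimality. □

**Theorem 3.** *For plain DKBs and every $n\ge3$, $\mathrm{Bnd}_n$ is $\Pi^1_2$-complete.*

*Proof.* Code interpretations and sets of instances as subsets of $\mathbb N$. Being a model for $\chi$ is arithmetical. The condition that each member of $\chi$ has a clashing set true in all models for $\chi$ is then $\Pi^1_1$. So the existence of a justified model that is not $n$-bounded is $\Sigma^1_2$.

For hardness, consider $\mathcal K_{\mathcal S_e}$. Let $e\notin L$. A structure that passes $\mathsf{rooted}\wedge\mu$ also passes some $\mathsf{tree}\wedge\delta$. By Lemma 5, all minimal structures passing $\mathcal S_e$ have size at most 3. So $\mathcal K_{\mathcal S_e}$ is 3-bounded by Proposition 2.

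Let $e\in L$. Let $X_e$ be the disjoint union of the structure from Lemma 4(1) and an infinite full binary $T$-tree whose root alone satisfies $\mathit{Root}$. The only test of $\mathcal S_e$ that $X_e$ passes is $\mathsf{rooted}\wedge\mu$. Every run of $\mathsf{rooted}$ uses the whole tree, so $X_e$ is minimal. Hence $\mathcal K_{\mathcal S_e}$ has a justified set with infinitely many unnamed elements. □

### 6.3 Finite Sets of Exceptions

A finite structure that passes $\mathsf{tree}$ also passes $\mathsf{merge}$, by counting edges. Thus the DKBs just constructed are all 3-bounded in the finite. The next theorem shows that infinite sets are essential to the undecidability at $n=3$.

**Theorem 4.** *For plain DKBs, $\mathrm{FinBnd}_3$ is decidable.*

By Lemma 3, we have to find a finite graph that meets local requirements and avoids certain patterns on three vertices. Two-variable logic with counting expresses all of this except the absence of triangles. In Appendix A.5 we confine the vertices of high degree to a set of bounded size. We then show that forbidden triangles outside a second bounded set can be removed by swapping edges.

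**Theorem 5.** *For plain DKBs and every $n\ge4$, $\mathrm{FinBnd}_n$ is undecidable and co-r.e.*

The proof, in Appendix A.6, uses the fact that four elements suffice to witness a violation of an equation $fg=h$ between functions. Theorems 2–5 together give Theorem 1.

## 7 Reasoning with Defeasible Inverse Axioms

An instance of $\mathrm{Inv}(R,S)$ can fail in two ways, and justification requires it to fail in the same way in all models for $\chi$.

**Example 2.** Consider the DKB with the axioms
$$\exists P(a),\ \ \exists Q(a),\ \ P\sqsubseteq R,\ \ \mathrm{Dis}(P,S^-),\ \ Q\sqsubseteq S^-,\ \ \mathrm{Dis}(Q,R),\ \ \mathrm D(\mathrm{Inv}(R,S)).$$
In a model for $\chi$, the element $a$ has a $P$-successor $u$ and a $Q$-successor $u'\ne u$. The defeasible axiom fails on $(a,u)$ and on $(a,u')$, in opposite ways. Setting $P=R=\{(a,u')\}$ and $Q=S^-=\{(a,u)\}$ gives another model for $\chi$, in which the two ways are exchanged. So no set is justified, although the strict axioms are satisfiable. ◇

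**Theorem 6.** *For arbitrary DKBs, the existence of a justified model is $\Sigma^1_2$-complete, and $\mathrm{Bnd}_n$ is $\Pi^1_2$-complete for every $n\ge0$. One defeasible $\mathrm{Inv}$ axiom suffices for hardness.*

*Proof.* Membership follows as in Theorem 3. For hardness, extend $\mathcal K_{\mathcal S_e}$ by the axioms of Example 2, with fresh roles and $a=d_*$. Also add $\exists P^-\sqsubseteq\neg\mathit{top}$, and $\neg P(a,c)$ and $\neg Q(a,c)$ for all names $c$.

Let $e\in L$. Let $u$ be the root of the tree in $X_e$, and let $u'$ be another unnamed element. Let $\chi$ consist of $B\cup X_e$ and the $\mathrm{Inv}$-instances on $(a,u)$ and $(a,u')$. It is satisfiable, with $P$ leading to $u'$ and $Q$ to $u$.

In every model for $\chi$, all facts of $B\cup X_e$ hold by minimality. By the proof of Claim C, $\mathit{top}$ holds at $u$. So $P$ must lead to $u'$, and $Q$ to $u$. Thus $\chi$ is justified, and $\mathrm{uni}(\chi)$ is infinite.

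Let $e\notin L$, and take a model $\mathcal I$ for some $\chi$. Let $u,u'$ be a $P$-successor and a $Q$-successor of $a$. Both are unnamed. The facts true in $\mathcal I$ either include a stray fact, or have the form $B\cup X$ where $X$ passes a test of $\mathcal S_e$ other than $\mathsf{rooted}\wedge\mu$.

In either case, Claim B or Claim A gives a model of the strict axioms of $\mathcal K_{\mathcal S_e}$ that uses only these facts and has $\mathit{top}$ only at its dummy. We can expand it to a model for $\chi$ with $P,Q$ leading to $u,u'$ in either order. Hence $\chi$ is not justified. The DKB has no justified model, and is $n$-bounded for every $n$. □

Theorem 4 of Bozzato et al. (2021) states that the existence of a justified model is NLogSpace-complete for arbitrary DKBs. This is correct for plain DKBs: by Lemma 2, satisfiable strict axioms have a finite model, whose violations contain a minimal satisfiable set. Example 2 and Theorem 6 show that plainness is needed. The original argument selects one clashing set for $\mathrm{Inv}$ by treating the Skolemized theory as Horn. However, a Skolem term can denote different standard names in different models for the same $\chi$.

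## 8 Related Work

The closest work is that of Bozzato et al. (2021), who define $n$-bounded models and show that the syntactic safety conditions can be tested in polynomial time for polynomially bounded $n$. To our knowledge, deciding boundedness itself has not been studied.

By Lemma 1, plain DKBs are a form of circumscription in which all predicates vary. Bonatti et al. (2011) use small models to place $\mathit{DL\text{-}Lite}_{\mathcal R}$ with defeasible concept inclusions at the second level of the polynomial hierarchy. Lemma 2 and Corollary 1(b) adapt that idea. Bonatti et al. (2009) show that minimizing roles leads to undecidability in $\mathcal{ALC}$, and Bonatti et al. (2023) study circumscription across the $\mathit{DL\text{-}Lite}$ family. Di Stefano et al. (2025) prove that concept satisfiability in minimal models of $\mathcal{EL}$ is undecidable. Detecting a defect by a smaller model, as they do and as we do, goes back to the saturation technique of Eiter and Gottlob (1995). These results on circumscription concern satisfiability and entailment, not the number of exceptional elements.

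For first-order circumscription, Schlipf (1987) shows that the existence of a countable minimal model is $\Sigma^1_2$-complete. Thirunarayan (1988) shows that finiteness of the minimized predicate is undecidable. Lemma 5 is a variant of the descending chains that give theories without minimal models (Etherington et al. 1985), arranged so that its side conditions fit on three elements. Lemma 4 uses the link between termination under countable nondeterminism and $\Pi^1_1$ (Apt and Plotkin 1986).

Irreducibility amounts to avoiding a union of conjunctive queries with inequalities. Entailment of such queries is undecidable in $\mathit{DL\text{-}Lite}$ (Gutiérrez-Basulto et al. 2015). Marcinkowski and Ostropolski-Nalewaja (2025) obtain results of this kind from word problems, also over finite models, and Theorem 5 uses the same source of undecidability. The tools behind Theorem 4, representative sets obtained from sunflowers and degree-preserving edge swaps, are standard in combinatorics.

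## 9 Conclusion

For plain DKBs, an exact test can replace syntactic safety when at most two unnamed elements may be exceptional. No exact test exists for three. If only finite sets of exceptions matter, the limit moves up by one.

Two questions remain open. We have not determined the exact complexity of $\mathrm{FinBnd}_3$, and we have not classified $\mathrm{FinBnd}_n$ in the presence of defeasible $\mathrm{Inv}$ axioms.

## Appendix A. Proofs of Main Results

We write $\rho(u,v)$ for the set of roles, including inverses, that hold on $(u,v)$.

### A.1 Folding (Lemma 2)

Let $r$ be the number of roles. For a role $R$, consider the pairs $(u,v)$ of distinct elements outside $F$ with $R\in\rho(u,v)$ in $\mathcal I$. Let $T_R$ be the set of their second components, and let $\rho_R$ be the intersection of their sets $\rho(u,v)$.

Start with $F'=F$. While some $T_R\setminus F'$ is nonempty and has fewer than $3r$ elements, add it to $F'$. Each role is used at most once, so $|F'|\le|F|+3r^2$. For each $R$ with $T_R\not\subseteq F'$, choose $e_{R,0},e_{R,1},e_{R,2}\in T_R\setminus F'$, with all chosen elements distinct.

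Let $G$ consist of $F'$, the elements $e_{R,i}$, and one $R$-successor of each $c\in F'$ for each role $R$ for which $c$ has one. Give $e_{R,i}$ the colour $i$, and the other elements of $G\setminus F'$ the colour 0.

To obtain $\mathcal J$, restrict all concept and role names to $G$, and delete all edges between distinct elements of $G\setminus F'$. Then, whenever $u\in G\setminus F'$ has colour $i$ and has an $R$-successor outside $F'\cup\{u\}$ in $\mathcal I$, put the roles $\rho_R$ on $(u,e_{R,(i+1)\bmod3})$. The colours ensure that this pair is not a loop and that no unordered pair is used twice.

Every element of $G$ keeps a witness for each concept $\exists R$ that it satisfied. It gains no basic concept, because $\rho_R$ is contained both in the set of roles of an edge leaving $u$ in $\mathcal I$ and in that of an edge entering the target. So unary axioms and assertions have the same truth values on $G$ as before. The same holds for binary axioms on loops and on pairs in $G$ that meet $F'$.

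A binary axiom is a Horn condition on $\rho(u,v)$ that the empty set satisfies. If it holds in $\mathcal I$ on all pairs of distinct elements outside $F$, it therefore holds on all remaining pairs of $\mathcal J$. This covers the strict axioms and proves both stated properties. Finally, $|G|\le(r+1)|F'|+3r$. □

### A.2 $\Pi^p_2$-Hardness (Theorem 2)

Consider a formula $\forall X\exists Y\,\varphi$ with $\varphi$ in CNF. Replace each occurrence of a literal $\ell$ by a new existential variable $z$, and add the clause $\neg z\vee\ell$. Now any two clauses share at most one variable.

The individual names are the variables and $s$. We use a concept $T_c$ for each clause $c$ of $\varphi$ and for the unit clauses $(x)$ and $(\neg x)$ with $x\in X$. The axioms are:

- $V(v)$ for each variable $v$, $\neg V(s)$, and $\mathrm D(V\sqsubseteq\bot)$;
- $T_c\sqsubseteq V$, and $\neg T_c(v)$ if $v$ does not occur in $c$;
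- $T_c\sqsubseteq\neg T_{c'}$ if $c$ and $c'$ contain complementary literals;
- $\exists R_c(s)$ and $\exists R_c^-\sqsubseteq T_c$ for each clause $c$ of $\varphi$;
- $\mathrm D(T_{(x)}(x))$ and $\mathrm D(T_{(\neg x)}(x))$ for $x\in X$.

Take $n+1$ copies that share only $s$ and $\bot$, and make their concepts $V$ pairwise disjoint.

Suppose that the formula is true, and let $\chi$ be satisfiable. For each copy of $x\in X$, the set $\chi$ contains one of the two defeasible assertions. Give $x$ the value that falsifies the corresponding unit clause, and extend to a satisfying assignment in each copy. For each satisfied clause $c$, including the units, place $T_c$ on one variable that satisfies it. Two clauses placed on the same variable agree on the only variable they share. We obtain a model for $\chi|\emptyset$, so the DKB is 0-bounded.

Suppose that some assignment to $X$ has no satisfying extension. In each copy, make its unit assertions true, and place each $T_c$ with $c$ in $\varphi$ on its own unnamed element. The violations of this finite model contain a justified set $\chi$. In a model for $\chi$, these unit assertions still hold. If all the $T_c$ of one copy held at variables, they would define a satisfying extension. So each copy has an unnamed element in $V$, and $|\mathrm{uni}(\chi)|\ge n+1$. □

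### A.3 coNExpTime-Hardness (Theorem 2)

Let $n\ge2$. It is NExpTime-hard to decide whether a domino system tiles the $2^m\times2^m$ torus so that the first row begins with a given word of length $m$ (Börger et al. 1997). We may assume $4^m>n$.

We use the constants $0,1$, binary symbols $H,V$, and binary *attributes*: $a_i$ and $\bar a_i$ for $i<2m$, and one for each tile. We read $F(u,b)$ as "attribute $F$ has value $b$ at $u$". The $a_i$ encode two coordinates. A state $p$ is *free* if it has the constraints $p\mathbin\#0$ and $p\mathbin\#1$.

The main test has a free initial state $g$, with $g\to H\,g$, $g\to V\,g$, and $g\to F\,v$ for every attribute $F$. The system also contains three kinds of *defect tests*.

1. For each attribute $F$, a test with free states $x,y$, of which $x$ is initial, and $x\to F\,y$.
2. A test for each forbidden conjunction of attribute values at one element, or at the two ends of an $H$-edge or $V$-edge. It has a free state for each element, the first one initial, and a constraint for the edge if there is one. Value $b$ of $F$ at $x$ is expressed by $x\to F\,s_b$, where $s_b\mathbin\#(1-b)$.
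3. A test with free initial states $x,x'$ and $x\mathbin\# x'$. For all $i$, it has $x\to a_i\,y_i$, $x'\to\bar a_i\,y_i'$ and $y_i\mathbin\# y_i'$.

The conjunctions in item 2 forbid violations of the following conditions. The value of $\bar a_i$ is the complement of that of $a_i$. Exactly one tile has value 1. The initial word is respected. Along $H$ and $V$, the tiles match, the respective coordinate is incremented modulo $2^m$, and the other is kept. Polynomially many conjunctions suffice, since a bit flips if all lower bits are 1 and is kept if some lower bit is 0.

A structure that passes a defect test contains one of size at most 2 that does. Indeed, either it has an attribute fact within $U$, or all attributes of elements of $U$ lead to constants, and a run needs at most two elements of $U$.

So a minimal passing structure of size greater than 2 passes the main test and no defect test. By item 1, we can fix a value in $\{0,1\}$ for each attribute at each element of $[g]$. By item 2, these values meet all the conditions. Two distinct elements with the same coordinates would give a run of the test in item 3. The coordinates are closed under both increments, so $[g]$ is in bijection with the torus and describes a tiling.

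Conversely, a tiling gives a finite structure of size $4^m$ that passes the main test and no defect test. Any minimal passing subset passes the main test and hence still has size $4^m$. By Proposition 2, $\mathcal K_{\mathcal S}$ is $n$-bounded iff it is $n$-bounded in the finite, iff there is no tiling. □

### A.4 Encoding a $\Sigma^1_2$ Set (Lemma 4)

**Laws.** Let $\Gamma$ be a finite set of binary symbols, called *letters*. When letters denote functions, $xw$ is the result of applying the word $w$ to $x$ from left to right. A *law* is a disjunction of equations $w=w'$ between words that are not both empty. It holds if every $x$ satisfies $xw=xw'$ for one of its equations.

The test $\delta(\lambda)$ of a law $\lambda$ has an initial state $x$. For each equation $w=w'$, it has two separate paths of fresh states from $x$ that spell $w$ and $w'$. Their end states are related by $\#$. An empty path ends at $x$. Thus $\delta(f=f)$ detects an element with two $f$-successors. Two facts follow directly.

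- **(F1)** If $X$ consists of the graphs of functions that satisfy $\lambda$, then $X$ does not pass $\delta(\lambda)$.
- **(F2)** Suppose that each element of a set $G$ has an $f$-successor in $G$ for every letter $f$. If $X$ passes neither $\delta(\lambda)$ nor any $\delta(f=f)$, then the letters are functions on $G$ that satisfy $\lambda$.

**Machines.** Fix an oracle $A\subseteq\mathbb N$. On $\mathbb N^k$, with $k\ge2$, let $s_i$ increment register $i$, and let $z_i$ set it to zero. Let $a$ increment register 2 if the content of register 1 is in $A$, and do nothing otherwise.

A machine has control states and *instructions* $\iota=(q,\alpha,\beta,q')$ with $\alpha,\beta\in\{\varepsilon,s_i,z_i,a\}$. The instruction allows the step $(q,v\alpha)\vdash(q',v\beta)$ for every $v\in\mathbb N^k$. The pairs $(\varepsilon,s_i)$, $(s_i,\varepsilon)$, $(z_i,z_i)$ and $(\varepsilon,a)$ give increments, decrements, zero tests and oracle queries. The pair $(z_i,\varepsilon)$ writes an arbitrary number into an empty register.

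By the normal form theorem (Rogers 1967, Chapter 16), there is a predicate $\Theta$, uniformly decidable relative to $A$, such that
$$e\in L\iff\exists A\subseteq\mathbb N\ \ \forall f\in\mathbb N^{\mathbb N}\ \ \exists j\ \ \Theta^A(e,f{\restriction}j).$$
Let $M_e$ be a machine that loads $e$, guesses $f(0),f(1),\dots$, and halts as soon as $\Theta^A$ holds of the sequence guessed so far. Then $e\in L$ iff, for some $A$, it has no infinite computation from its start configuration $(q_0,\vec0)$.

**The tests.** Let $\Lambda$ be the set of control states and instructions of $M_e$. The letters are the $s_i$, the $z_i$, $a$, the members of $\Lambda$, $\mathit{src}$ and $\mathit{tgt}$. The test $\mu$ has one initial state $g$, with $g\to f\,g$ for every letter $f$. The set $\mathcal D$ contains the tests of the following laws:

- $f=f$ for every letter $f$;
- $s_is_j=s_js_i$, $\ z_iz_j=z_jz_i$, $\ z_iz_i=z_i$, $\ s_iz_i=z_i$, and $s_jz_i=z_is_j$ for $j\ne i$;
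- $s_ja=as_j$ for $j\ne1$, and $(a=\varepsilon)\vee(a=s_2)$;
- $\iota\,\mathit{src}=\alpha q$ and $\iota\,\mathit{tgt}=\beta q'$ for each instruction $\iota=(q,\alpha,\beta,q')$.

It also contains a test $\delta_\infty$. From its initial state, a path spelling $z_1\cdots z_kq_0$ leads to a state $p$, with $p\to\mathit{src}^-\,p'$ and $p'\to\mathit{tgt}\ p$.

**Proof of (1).** Let $A$ witness $e\in L$. On $\Lambda\times\mathbb N^k$, let $s_i,z_i,a$ act on the second component, and let each member of $\Lambda$ overwrite the first. For $\iota=(q,\alpha,\beta,q')$, set $(\iota,v)\mathit{src}=(q,v\alpha)$ and $(\iota,v)\mathit{tgt}=(q',v\beta)$. For a control state $q$, let both letters send $(q,v)$ to $(\iota_0,v)$, where $\iota_0$ is a fixed instruction.

All laws hold, so their tests fail by (F1). From a configuration, a backward $\mathit{src}$-edge followed by a $\mathit{tgt}$-edge is a step of $M_e$. So a run of $\delta_\infty$ would give an infinite computation from $(q_0,\vec0)$.

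The structure passes $\mu$. Every element is reachable from every other, so every run of $\mu$ uses all facts. Hence the structure is minimal.

**Proof of (2).** Let $X$ pass $\mu$ and no test in $\mathcal D$. We show $e\in L$. By (F2), the letters are functions on $[g]$ that satisfy the laws. Choose $x\in[g]$, and put
$$\gamma(v)=x\,z_1\cdots z_k\,s_1^{v_1}\cdots s_k^{v_k},\qquad A=\{j\mid\gamma(j,0,\dots,0)\,a\ne\gamma(j,0,\dots,0)\}.$$
The second and third groups of laws give $\gamma(v)\alpha=\gamma(v\alpha)$ for all $\alpha\in\{\varepsilon,s_i,z_i,a\}$, where the right side uses the oracle $A$. By the last group, for $\iota=(q,\alpha,\beta,q')$, the element $\gamma(v)\iota$ has the $\mathit{src}$-successor $\gamma(v\alpha)q$ and the $\mathit{tgt}$-successor $\gamma(v\beta)q'$.

Suppose that $M_e$ had an infinite computation from $(q_0,\vec0)$ with oracle $A$. Put $\gamma(v)q$ into $[p]$ for its configurations $(q,v)$, and put the elements $\gamma(v)\iota$ for its steps into $[p']$. Together with the path from $x$, this is a run of $\delta_\infty$, a contradiction. □

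### A.5 Decidability of $\mathrm{FinBnd}_3$ (Theorem 4)

By Lemma 3, we must decide whether there is a finite 3-irreducible model. We try the finitely many choices for the name assignment, the basic concepts of the named elements, and the roles between them. Fix one choice.

**Models as graphs.** The *type* of an unnamed element $u$ consists of its basic concepts, $\rho(u,u)$, and $\rho(u,c)$ for each named $c$. A *graph* is a finite simple graph with a type at each vertex and a nonempty *label* $\rho(u,v)$ on each directed edge. The reverse edge carries the inverse roles.

The *class* of a directed edge consists of its label and the types of its two ends. The *profile* of a vertex consists of its type and, for each class, the number of edges of that class leaving it, capped at 2.

A graph is *legal* if, together with the fixed choice, it describes a finite model with the declared basic concepts. This means that the declared data satisfy the strict axioms, and that $\exists R$ is declared exactly at the elements with an $R$-successor. Legality depends, computably, only on the set of profiles that occur.

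A graph with at most three vertices, legal or not, is *forbidden* if the instances that fail according to its declared data, on its vertices and the named elements, form a satisfiable set. By Corollary 1, the forbidden graphs can be computed. Deleting an edge while keeping the types only removes failures. Hence a legal graph describes a 3-irreducible model iff it has no forbidden subgraph, induced or not. We call such a graph a *solution*.

Let $P$ be a graph with at most three vertices that is not a triangle. Whether $P$ occurs as a subgraph depends only on how often each profile occurs, counted up to 3. For a path with two edges, it is read off the profile of the middle vertex. Otherwise $P$ has at most one edge, and we need an edge of that class and enough vertices of each type. Consequently, *a change of edges that preserves all profiles and creates no forbidden triangle turns a solution into a solution.*

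**Lemma 6 (hubs).** *One can compute $d$ and $k$ such that, if there is a solution, there is one with a set $\Phi$ of at most $k$ vertices outside which all degrees are at most $2d$.*

*Proof.* Let $d$ be twice the number of classes, and let $G$ be a solution. For each class, every vertex *selects* two of the edges of that class leaving it, or all of them if there are fewer. Deleting the edges selected by neither end preserves profiles, so we assume that there are none.

Let $\mathrm{out}(u)$ be the set of other ends of the edges that $u$ selects in $G$. Then $|\mathrm{out}(u)|\le d$. Call $v$ a *$\kappa$-sink* if at least two edges of class $\kappa$ enter it. If $(u,v)$ has class $\kappa$ and is not selected by $v$, then $v$ is a $\kappa$-sink.

*Step 1: representative sinks.* Let $q=2d+3d^2$. We find a set $H$ of computably bounded size with the following property. For every $\kappa$-sink $v\notin H$ and every set $Y$ of at most $q$ vertices, there is a $\kappa$-sink $h\in H\setminus Y$ such that
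$$w\in\mathrm{out}(h)\cap Y\ \Longrightarrow\ w\in\mathrm{out}(v)\text{ and }\rho(h,w)=\rho(v,w).\tag{$*$}$$

For each $\kappa$-sink $v$, put $S_v=\{v\}\cup\{(w,\rho(v,w))\mid w\in\mathrm{out}(v)\}$. Let $\ell$ be the number of labels, and let $p=q(\ell+1)+2$. By the sunflower lemma (Erdős and Rado 1960), any family of more than $(d+1)!\,(p-1)^{d+1}$ of these sets contains $p$ sets whose pairwise intersections all equal one *core*. While the family is that large, discard one member $S_v$ of such a sunflower.

Given $Y$, at most $q(\ell+1)$ of the other $p-1$ members contain, outside the core, a vertex of $Y$ or a pair whose first component is in $Y$. Any remaining member $S_h$ has $h\notin Y$ and satisfies $(*)$. For fixed $Y$, the relation $(*)$ is transitive. So $h$ can be chosen among the sinks that are never discarded. Let $H$ collect these sinks for all $\kappa$.

*Step 2: closure.* Start with $\Phi=H$. While some vertex outside $\Phi$ lies in $\mathrm{out}(x)$ for more than $d$ vertices $x\in\Phi$, add it to $\Phi$. Each addition decreases the number of pairs $(x,y)$ with $x\in\Phi$ and $y\in\mathrm{out}(x)\setminus\Phi$. Hence $|\Phi|\le(d+1)|H|$, which defines $k$.

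*Step 3: redirection.* Delete all edges that have both ends outside $\Phi$ and are selected by only one end. Process the deleted edges one at a time. If $(u,v)$ has class $\kappa$ and was selected by $u$, we add an edge $(u,h)$ of class $\kappa$ with $h\in H$, and regard it as selected by $u$.

At every stage, a vertex outside $\Phi$ has at most $d$ edges that it selects and at most $d$ others, which are selected from $\Phi$. So its degree is at most $2d$.

To choose $h$, let $Y$ consist of the current neighbours of $u$, the other ends of the edges that these neighbours currently select, and $\mathrm{out}(\mathrm{out}(u))$. Then $|Y|\le q$. Take $h$ from Step 1. It is not yet adjacent to $u$.

Suppose that the new edge closes a triangle $u,h,w$. As $h\notin Y$, the edge between $h$ and $w$ is not selected by $w$. So it is selected by $h\in\Phi$, and $w\in\mathrm{out}(h)\cap Y$. By $(*)$, we have $w\in\mathrm{out}(v)$ with the same label. In particular $w\in\mathrm{out}(\mathrm{out}(u))$, so $(u,w)$ is not an edge added earlier. Thus $u,v,w$ is a triangle of $G$ with the same types and labels, and the new triangle is not forbidden.

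At the end, each selected edge has been kept or replaced by one of the same class. The only other additions are edges of class $\kappa$ entering $\kappa$-sinks. So all profiles are preserved, and we have a solution. □

**Near-solutions.** The *$\Phi$-class* of a directed edge $(u,v)$ of $G-\Phi$ consists of its class and the possibly empty sets $\rho(u,c)$ and $\rho(v,c)$ for all $c\in\Phi$. Let $m$ be a computable bound on the number of $\Phi$-classes when $|\Phi|\le k$. Put $D=2d$ and $t=4D(1+D+D^2)$.

A *near-solution* is a legal graph $G$ with vertex sets $\Phi\subseteq\Psi$, where $|\Phi|\le k$ and $|\Psi|\le k+2mt$, such that:

1. every forbidden subgraph is a triangle disjoint from $\Psi$;
2. all degrees outside $\Phi$ are at most $D$;
3. the $\Phi$-class of each edge of $G-\Psi$ occurs more than $t$ times in $G-\Phi$.

**Lemma 7 (swaps).** *There is a solution iff there is a near-solution.*

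*Proof.* Given a solution as in Lemma 6, obtain $\Psi$ by adding to $\Phi$ the ends of all edges whose $\Phi$-class occurs at most $t$ times.

Conversely, let $(u,v)$ be an edge of a forbidden triangle in a near-solution. In $G-\Phi$, at most $t$ directed edges have an end within distance 2 of $\{u,v\}$. So some edge $(u',v')$ of the same $\Phi$-class has both ends at distance at least 3 from $\{u,v\}$. Replace the two edges by $(u,v')$ and $(u',v)$, with the same label.

This preserves profiles, degrees, and the number of edges in each $\Phi$-class. By the distance condition, the new edges lie in no triangle of $G-\Phi$. A triangle formed by a new edge and some $c\in\Phi$ is a copy of the old triangle $u,v,c$, which is not forbidden by condition 1. So we have a near-solution with fewer triangles in $G-\Phi$. Repeating the swap yields a solution. □

**The decision procedure.** For each choice of $|\Phi|$ and $|\Psi|$, we can write a sentence of two-variable logic with counting whose finite models are the near-solutions. It has a predicate for each type and each label. For each member of $\Psi$, it has a singleton predicate, and unary predicates that record the label of the edge to that member.

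A triangle that meets $\Psi$ is then a condition on two variables. Profiles and degrees are definable by counting quantifiers, so legality and the absence of the other forbidden subgraphs are expressible. The number of edges in a $\Phi$-class is the sum, over $1\le j\le D$, of the number of vertices that at least $j$ such edges leave. Comparing it with $t$ is thus a finite Boolean combination of counting statements. Finite satisfiability of this logic is decidable (Pratt-Hartmann 2005), which proves Theorem 4. □

### A.6 Undecidability of $\mathrm{FinBnd}_n$ for $n\ge4$ (Theorem 5)

The complement is recursively enumerable by Lemma 3(b) and Corollary 1.

By Gurevich (1966), it is undecidable whether some finite semigroup, generated by the images of given letters, satisfies given equations and separates two given words. By introducing letters for prefixes, we may assume that the equations have the form $fg=h$ or $f=h$, and that the two words are letters $a,b$.

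The system contains the tests $\delta(\lambda)$ from Appendix A.4 for these equations and for all laws $f=f$. A run of any of them needs at most four elements. The system also contains a main test with initial states $o_0,\dots,o_n$, further states $o,p,p'$, and these constraints:

- $o_i\mathbin\# o_j$ for $i\ne j$;
- $o_i\to f\,o$ and $o\to f\,o$ for all $i$ and all letters $f$;
- $o_0\to a\,p$, $\ o_0\to b\,p'$ and $p\mathbin\# p'$.

Suppose that a suitable finite semigroup exists. Adjoin an identity, take $n+1$ disjoint copies, and let the letters act by right multiplication. This finite structure passes the main test, with $o_i$ at the identity of copy $i$. By (F1) it passes no other test. A minimal passing subset therefore passes the main test and has size greater than $n$.

Conversely, a finite minimal passing structure of size greater than $n\ge4$ passes no test $\delta(\lambda)$, so it passes the main test. By (F2), the letters are functions on the finite set $[o]\cup\bigcup_i[o_i]$, and they satisfy the equations. The functions $a$ and $b$ differ on $[o_0]$. So the letters generate a suitable finite semigroup. Proposition 2 completes the reduction. □
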